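\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Gb}{\bar{\mathcal{G}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\title{A Short Convergence Proof for Edge Localization\\ in Two Dimensional Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the convergence theorem of Oh, Fidan and Ahn for \textit{edge localization}, the recovery of bearing vectors from subtended angles. The setting is theirs: the agents are fixed in the plane, the signed angles are exact, and the angles measured at each agent link all the directions involved in them. Their estimator converges exponentially, from every initial state, to a common complex multiple of the true bearings if and only if the edge localization graph has an oriented spanning tree. In that case the multiple vanishes only for initial states in the column space of the system matrix, and holding one estimate at its true value makes all estimates converge to their true values. The proof weights each edge by the reciprocal of the degree of its head, and then needs one counting identity and one application of the Cauchy--Schwarz inequality. It also yields the bias in closed form and an explicit convergence rate.
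\end{abstract}

\noindent\textit{Key words:} Localization, Multi-agent systems, Bearing vectors, Subtended angles, Directed line graphs, Lyapunov functions

\section{Introduction}\label{sec:intro}

Direction measurements are a common basis for formation control and network localization \cite{survey,zhao}. A bearing vector refers to a shared coordinate frame, whereas the angle subtended at an agent by two others does not. It is therefore useful to convert angles into bearings.

Oh, Fidan and Ahn \cite{ofa} named this task edge localization and solved it with a distributed linear estimator, adapted from the orientation estimator of Lee and Ahn \cite{lee}. Their main result \cite[Theorem 3]{ofa} characterizes convergence up to a common bias by an oriented spanning tree in an auxiliary graph. Its companion \cite[Theorem 4]{ofa} removes the bias when one bearing is known. The underlying uniqueness question has since been studied in rigidity theory. Huang and Jing \cite{hj} showed that the signed angles of a connected planar framework fix its bearings up to a rotation. Huang et al.\ \cite{hjzs} showed that unsigned angles fix them up to an orthogonal transformation in generic $2$-edge-connected planar frameworks.

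The proof in \cite{ofa} has three stages. Spanning trees are transferred to a directed line graph by Knuth's enumeration formula \cite{knuth} and two further lemmas. The estimator is then transformed into a directed consensus protocol, to which a spectral theorem and an exponential stability theorem are applied (see \cite{ren,lee}). Lastly, the limit is examined through the Jordan form. The first stage can be shortened by a reachability argument, and other general consensus theorems can be quoted in the second, but the work then lies inside those theorems. Moreau \cite{moreau} propagates a contraction of the range of the states through the graph. Boudin et al.\ \cite{bst}, for strongly connected graphs, show that zero is a simple eigenvalue, prove that a positive left null vector exists, and conclude from the remaining spectrum or from a weighted variance.

The contribution of this paper is a proof of both theorems of \cite{ofa}, for the same estimator and under the same assumptions, which needs none of these steps. The observation is that the interaction graph of this estimator is balanced by explicit weights, the reciprocals of the degrees. No trees are counted, no eigenvalues are located, and no consensus theorem is invoked. The cases with and without a known bearing follow from the same differential inequality. The resulting formula for the bias and the explicit rate do not appear in \cite{ofa}.

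The tools themselves are classical. The change of variables is that of \cite{lee,ofa}. Quadratic disagreement functions were used for balanced directed graphs by Olfati-Saber and Murray \cite{om}, and the weighted variance in \cite{bst} is the closest earlier method known to us. Lemma~\ref{lem:count} expresses the familiar fact that a stationary random walk on an undirected graph uses all directed edges equally often \cite{lovasz}. Lemma~\ref{lem:path} is a path estimate in the manner of Diaconis and Stroock \cite{ds}. Everything that is used is proved below.

Section~\ref{sec:pre} fixes the notation and the problem. Section~\ref{sec:graph} recalls the two graphs of \cite{ofa} and proves the two lemmas. Section~\ref{sec:main} proves the convergence theorems, Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Statement}\label{sec:pre}

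\subsection{Preliminaries}

All graphs are finite and directed. An edge $(u,v)$ leaves its tail $u$ and enters its head $v$. A graph is \textit{symmetric} if it contains the reverse of each of its edges. The in-degree and out-degree of a vertex $v$ then coincide and are denoted by $d(v)$.

\begin{definition}[Oriented spanning tree]
An oriented spanning tree with root $r$ is an acyclic spanning subgraph in which $r$ can be reached from every vertex along a directed path.
\end{definition}

A symmetric graph has an oriented spanning tree exactly when it is connected. In that case any vertex can be the root: take an undirected spanning tree and direct its edges toward that vertex.

\begin{definition}[Directed line graph]
The vertices of the directed line graph $L(\mathcal{G})$ are the edges of $\mathcal{G}$. It has an edge from $k$ to $j$, written $k\to j$, when the head of $k$ is the tail of $j$.
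\end{definition}

We write $a^*$ for the conjugate of $a\in\mathbb{C}$, $\one$ for the all-ones vector, and $\mathrm{C}(A)$ for the column space of a matrix $A$.

\subsection{Problem Statement}

Agents $u\in\mathcal{V}$ occupy fixed positions $p_u$ in the plane, which we identify with $\mathbb{C}$. For agents at distinct positions, the bearing from $u$ to $v$ is
\[
z_{(u,v)}=\frac{p_v-p_u}{|p_v-p_u|}.
\]
The subtended angle $\alpha^v_{wu}$ is the counterclockwise angle at $v$ from the direction of $u$ to that of $w$, with $\alpha^v_{uu}=0$. Since $z_{(v,u)}=-z_{(u,v)}$,
\begin{equation}\label{eq:geo}
z_{(v,w)}=e^{\mathrm{i}(\alpha^v_{wu}+\pi)}\,z_{(u,v)} .
\end{equation}
A nonempty set $\mathcal{S}$ of such angles, with $u\ne w$, is measured exactly, and it contains $\alpha^v_{uw}$ together with $\alpha^v_{wu}$. Let $\mathcal{W}_v$ be the set of agents whose directions occur in the measurements at $v$. In this notation, the two assumptions of \cite{ofa} read as follows.

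\begin{assumption}\label{as:1}
The communication graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ has as its edges the pairs $(u,v)$ and $(v,u)$ with $u\in\mathcal{W}_v$.
\end{assumption}

\begin{assumption}\label{as:2}
Any two members of $\mathcal{W}_v$ are joined by a chain in $\mathcal{W}_v$ whose consecutive members subtend a measured angle at $v$.
\end{assumption}

By adding angles along a chain, agent $v$ obtains $\alpha^v_{wu}$ modulo $2\pi$ for all $u,w\in\mathcal{W}_v$.

\begin{problem}[Edge localization \cite{ofa}]
Under Assumptions~\ref{as:1} and~\ref{as:2}, estimate $z_{(u,v)}$ for all $(u,v)\in\mathcal{E}$ from $\mathcal{S}$, exchanging information only along $\mathcal{G}$.
\end{problem}

\section{Edge Localization Graph and Localization Interaction Graph}\label{sec:graph}

If $u\notin\mathcal{W}_v$, agent $v$ cannot compare the direction of $u$ with any other direction. The construction of \cite{ofa} detaches such an edge from $v$.

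\begin{definition}[Edge localization graph \cite{ofa}]
For each $(u,v)\in\mathcal{E}$ with $u\notin\mathcal{W}_v$, replace the endpoint $v$ of $(u,v)$ and $(v,u)$ by a new virtual vertex $\bar v^u$ located at $p_v$. Then discard all isolated vertices. The result is the edge localization graph $\Gb$. The localization interaction graph is $\mathcal{G}'=L(\Gb)$, and its vertices are called edge agents.
\end{definition}

The graph $\Gb$ is symmetric, and its edges correspond one-to-one to those of $\mathcal{G}$, with the same bearings. Let $n$ be its number of vertices and $M=\sum_v d(v)$ its number of edges. From now on, degrees refer to $\Gb$, and $j,k,l$ denote edges of $\Gb$. For $k=(u,v)$, put
\[
\mathcal{N}_k=\{j: k\to j\},\qquad d_k=|\mathcal{N}_k|=d(v)\ge 1 .
\]
We give $k$ the weight $1/d_k$. The edges entering any one vertex have total weight $1$, so $\sum_k 1/d_k=n$. For $\bx\in\mathbb{C}^M$, define a mean, a norm and a disagreement by
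\[
m(\bx)=\frac1n\sum_k\frac{x_k}{d_k},\qquad
\|\bx\|_d^2=\sum_k\frac{|x_k|^2}{d_k},\qquad
Q(\bx)=\sum_{k\to j}\frac{|x_j-x_k|^2}{d_k},
\]
where the last sum runs over all edges of $\mathcal{G}'$.

\begin{lemma}\label{lem:count}
For any complex numbers $f_k$ indexed by the edges of $\Gb$,
\[
\sum_{k\to j}\frac{f_j-f_k}{d_k}=0 .
\]
\end{lemma}

\begin{proof}
At a vertex $v$, each of the $d(v)$ entering edges is paired with each of the $d(v)$ leaving edges. These pairs contribute
$\sum_{j\text{ leaves }v}f_j-\sum_{k\text{ enters }v}f_k$.
Every edge leaves one vertex and enters one vertex, so the contributions cancel.
\end{proof}

\begin{lemma}\label{lem:path}
Let $\Gb$ be connected and let $l$ be an edge. If $m(\bx)=0$ or $x_l=0$, then $\|\bx\|_d^2\le nM\,Q(\bx)$.
\end{lemma}

\begin{proof}
Given an edge $k$, take a path with distinct vertices $v_0,\dots,v_s$, $s\ge0$, from the head of $k$ to the tail of $l$. Listing $k$, the edges of this path, and $l$ gives a chain $k=k_0\to\dots\to k_{s+1}=l$ in which $k_i$ has head $v_i$ for $i\le s$. Its steps are therefore distinct, and the Cauchy--Schwarz inequality gives
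\[
|x_k-x_l|^2\le\Bigl(\sum_{i=0}^s d(v_i)\Bigr)\sum_{i=0}^s\frac{|x_{k_{i+1}}-x_{k_i}|^2}{d(v_i)}\le M\,Q(\bx).
\]
Divide by $d_k$ and sum over $k$ to get
\[
nM\,Q(\bx)\ge\|\bx-x_l\one\|_d^2=\|\bx\|_d^2+n|x_l|^2-2n\re\bigl(x_l^*\,m(\bx)\bigr).
\]
Either hypothesis makes the last term zero.
\end{proof}

\section{Edge Localization via Orientation Estimation}\label{sec:main}

For $k=(u,v)$ and $j=(v,w)$, let $\theta_{jk}=\alpha^v_{wu}+\pi$ modulo $2\pi$. This angle is available from the measurements: at a real vertex $v$ by Assumption~\ref{as:2}, and at a virtual vertex because there $w=u$. The estimation law of \cite{ofa} is
\begin{equation}\label{eq:law}
\dot{\hat z}_k=\sum_{j\in\mathcal{N}_k}\bigl(e^{-\mathrm{i}\theta_{jk}}\hat z_j-\hat z_k\bigr),\qquad t\ge t_0,
\end{equation}
which we also write as $\dot{\hat\bz}=H\hat\bz$. Let $\bz=(z_k)$ be the vector of true bearings. By \eqref{eq:geo}, $e^{-\mathrm{i}\theta_{jk}}z_j=z_k$ whenever $k\to j$. In terms of the ratios $y_k=\hat z_k/z_k$, the law \eqref{eq:law} thus becomes
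\begin{equation}\label{eq:y}
\dot y_k=\sum_{j\in\mathcal{N}_k}(y_j-y_k).
\end{equation}
Both theorems rest on the following identity, valid for every $\bx\in\mathbb{C}^M$:
\begin{equation}\label{eq:energy}
2\re\sum_k\frac{x_k^*}{d_k}\sum_{j\in\mathcal{N}_k}(x_j-x_k)
=\sum_{k\to j}\frac{|x_j|^2-|x_k|^2-|x_j-x_k|^2}{d_k}
=-Q(\bx).
\end{equation}
The first equality comes from expanding $|x_j|^2=|x_k+(x_j-x_k)|^2$. The second is Lemma~\ref{lem:count} with $f_k=|x_k|^2$. Set
\[
\gamma=\frac1{2nM},\qquad b(\xi)=\frac1n\sum_k\frac{\xi_k}{d_k z_k}\quad(\xi\in\mathbb{C}^M).
\]
The first theorem contains \cite[Theorem 3]{ofa}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, every solution of \eqref{eq:law} converges exponentially to a point of $\operatorname{span}(\bz)$ if and only if $\Gb$ has an oriented spanning tree. In that case the limit is $\beta\bz$ with $\beta=b(\hat\bz(t_0))$, and
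\begin{equation}\label{eq:rate}
\|\hat\bz(t)-\beta\bz\|_d\le e^{-\gamma(t-t_0)}\,\|\hat\bz(t_0)-\beta\bz\|_d .
\end{equation}
This limit is nonzero if and only if $\hat\bz(t_0)\notin\mathrm{C}(H)$.
\end{theorem}

\begin{proof}
$(\Rightarrow)$ If $\Gb$ has no oriented spanning tree, it has at least two components, each containing an edge. Let $y_k=1$ on one component and $y_k=0$ on the others. This is an equilibrium of \eqref{eq:y}, and the corresponding constant solution of \eqref{eq:law} lies outside $\operatorname{span}(\bz)$.

$(\Leftarrow)$ Let $\Gb$ be connected. By \eqref{eq:y} and Lemma~\ref{lem:count},
\begin{equation}\label{eq:cons}
b(H\hat\bz)=m(\dot\by)=0,
\end{equation}
so $m(\by(t))=\beta$ for all $t$. Hence $\bx=\by-\beta\one$ solves \eqref{eq:y} and has $m(\bx)=0$. By \eqref{eq:energy} and Lemma~\ref{lem:path},
\begin{equation}\label{eq:decay}
\frac{\mathrm{d}}{\mathrm{d}t}\|\bx\|_d^2=2\re\sum_k\frac{x_k^*\dot x_k}{d_k}=-Q(\bx)\le-2\gamma\|\bx\|_d^2 .
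\end{equation}
Thus $e^{2\gamma t}\|\bx\|_d^2$ is nonincreasing. Since $|x_k|=|\hat z_k-\beta z_k|$, this proves \eqref{eq:rate}.

For the last assertion we show that $\mathrm{C}(H)=\ker b$. The initial state in \eqref{eq:cons} is arbitrary, so $\mathrm{C}(H)\subseteq\ker b$, and $\ker b$ has dimension $M-1$ because $b(\bz)=1$. A vector in $\ker H$ is a constant solution, so it lies in $\operatorname{span}(\bz)$ by \eqref{eq:rate}. Hence $\operatorname{rank}H\ge M-1$, and the inclusion is an equality.
\end{proof}

The Euclidean norm lies between $\|\cdot\|_d$ and $(\max_k d_k)^{1/2}\|\cdot\|_d$, so the same rate holds in that norm. If $\beta\ne0$, the argument is a smooth function near $\beta$. All orientation errors $\angle\hat z_k-\angle z_k=\angle y_k$ then converge exponentially, modulo $2\pi$, to the common bias $\angle\beta$.

Suppose now that the bearing of one edge $l$ is known. As in \cite{ofa}, this edge agent keeps $\hat z_l(t)=z_l$ for all $t\ge t_0$, while every $k\ne l$ follows \eqref{eq:law}. We call this the \textit{anchored law}. Taking for $l$ an edge that leaves the root in the next theorem gives \cite[Theorem 4]{ofa}.

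\begin{theorem}\label{thm:anchor}
Under Assumptions~\ref{as:1} and~\ref{as:2}, let $\Gb$ have an oriented spanning tree, and let $l$ be any edge. Every solution of the anchored law satisfies
\[
\|\hat\bz(t)-\bz\|_d\le e^{-\gamma(t-t_0)}\,\|\hat\bz(t_0)-\bz\|_d .
\]
\end{theorem}

\begin{proof}
Put $\bx=\by-\one$, so that $x_l=0$ at all times. The equation
$x_k^*\dot x_k=x_k^*\sum_{j\in\mathcal{N}_k}(x_j-x_k)$
holds for $k\ne l$ by \eqref{eq:y}, and for $k=l$ because both sides vanish. Hence \eqref{eq:energy} and the case $x_l=0$ of Lemma~\ref{lem:path} give \eqref{eq:decay} again. The bound follows since $|x_k|=|\hat z_k-z_k|$.
\end{proof}

\section{Examples}\label{sec:ex}

The limits for the two networks simulated in \cite{ofa} can now be written down exactly. Below, $y_{uv}$ is the initial ratio $\hat z_k(t_0)/z_k$ on the edge $k$ from agent $u$ to agent $v$.

\begin{example}
Agent $1$ measures the angle between $2$ and $4$, and agent $2$ the angle between $3$ and $5$. Then $\Gb$ consists of the two disjoint paths $\bar2^1,1,\bar4^1$ and $\bar3^2,2,\bar5^2$. The proof of Theorem~\ref{thm:main} applies to each component separately, and the ratios converge on them to
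\[
\beta_1=\frac{y_{12}+y_{14}}3+\frac{y_{21}+y_{41}}6,\qquad
\beta_2=\frac{y_{23}+y_{25}}3+\frac{y_{32}+y_{52}}6 .
\]
The limit of $\hat\bz$ lies in $\operatorname{span}(\bz)$ only for initial states in the hyperplane $\beta_1=\beta_2$.
\end{example}

\begin{example}
Agent $1$ measures the angle between $2$ and $4$, agent $2$ that between $3$ and $4$, and agent $4$ that between $1$ and $2$. Then $\Gb$ is the path $\bar2^1,1,4,2,\bar3^2$, with $n=5$ and $M=8$. By Theorem~\ref{thm:main}, $\hat\bz\to\beta\bz$ with
\[
\beta=\frac{y_{12}+y_{23}}5+\frac{y_{21}+y_{41}+y_{14}+y_{24}+y_{42}+y_{32}}{10}.
\]
If the estimate of the bearing from $1$ to $2$ is held at its true value, then $\hat\bz\to\bz$ by Theorem~\ref{thm:anchor}. In both cases the exponential rate is at least $1/80$.
\end{example}

\section{Conclusion}\label{sec:con}

For fixed planar agents with exact measurements satisfying Assumptions~\ref{as:1} and~\ref{as:2}, both convergence theorems of \cite{ofa} reduce to the inequality \eqref{eq:decay}. Symmetry of the edge localization graph supplies a conserved mean and a nonincreasing norm, and connectivity makes the error decay exponentially. The conserved mean is the common bias. The rate $1/(2nM)$ is a lower bound and is not claimed to be sharp. Noisy angles, for which \eqref{eq:geo} holds only approximately, are not covered and would be a natural next case to study.

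\end{document}
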